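# Optimal Assignment and Motion Control of Continuum Swarms in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource swarm follows a time-varying demand distribution over a horizon $T$, paying the squared Wasserstein distance to the demand plus $\alpha^2$ times its motion energy. This problem has been solved in one dimension, and in higher dimensions for static demands. We solve it on any compact convex subset of $\mathbb R^n$, for every measurable demand, in terms of a maximizer of a concave dual problem. When mass is divisible, a single velocity field generates all optimal motions. It is the sum of a scalar Riccati feedback and the gradient of a convex function. At positive times its Jacobian obeys sharp bounds that are independent of the dimension and the distributions. If the initial resource has a density, the optimal motion is unique, and its particles neither split nor collide. We then treat indivisible agents. For $N$ identical agents, $n\ge2$, a demand of bounded density, and $T\ge\alpha\log_2^3(2N)$, indivisibility raises the optimal cost by an amount of exact order $TN^{-2/n}$.

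## I. Introduction

A large team of mobile servers is conveniently described by its spatial distribution, and so is the population it serves. Good service requires the two distributions to stay close, while limited energy requires the servers to move little. Emerick, Patterson, and Bamieh [1] posed this compromise as a tracking problem in Wasserstein space. Their main result [1, Thm. 14] solves it on the line, where quantile functions turn it into independent linear-quadratic (LQ) problems. They list dimensions two and three as a direction for future work.

In higher dimensions, Emerick and Bamieh [2] treated a static demand with an absolutely continuous resource. For moving demands, Emerick, Jonas, and Bamieh [3] state necessary conditions and build a predictive controller from the static solution. Lee and Martinez [4] analyze a receding-horizon controller for a related objective, with assignments fixed over the prediction window. To our knowledge, the optimal control for a general moving demand has not been determined when $n\ge2$.

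We determine it by attaching a price to each demand location at each time. The optimal prices maximize a concave functional, and once they are known each particle again solves an LQ problem. The resulting control (Theorem 10) has the same gain and preview kernel as in [1], and is Lipschitz in space at positive times however rough the demand is. It is explicit in the prices, but is not a closed formula in the data. Some coupling across time is unavoidable: in the plane, no memoryless replacement for the quantile function comes within a constant factor of the optimum (Proposition 13).

The paper [1] also identifies a performance limitation caused by discrete agents. We bound the cost of indivisibility from above for $n\ge2$, and from below for demands of bounded density (Theorem 12). For $N$ identical agents and $T\ge\alpha\log_2^3(2N)$, both bounds have order $TN^{-2/n}$. For comparison, in deterministic mean field control with Wasserstein-Lipschitz costs, the optimal general rate is $N^{-1/n}$ when $n\ge3$ [5]; see [6] for the case with noise. The exponent $2/n$ is familiar from estimating $\mathcal W_2^2$ by independent samples when $n>4$, but that rate saturates at $N^{-1/2}$ in dimensions two and three [7].

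Section II states the problems. Section III solves the divisible problem, and Section IV treats discrete agents. Section V recovers the one-dimensional formula and discusses sharpness, and Section VI concludes. The longer proofs are in the Appendix.

### Notation and Preliminaries

The domain $\Omega\subset\mathbb R^n$ is compact and convex, with diameter $\Delta>0$. Its probability measures form the set $\mathfrak D(\Omega)$. For measures of equal mass, $\mathcal W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2d\pi$ over couplings $\pi$. The symbol $\#$ denotes pushforward. Constants $C$ depend only on $n$.

A measure $\mu$ is *diffuse* if every convex function on $\mathbb R^n$ is differentiable $\mu$-a.e. Measures with densities are diffuse, and on the line diffuse means atomless.

A *path measure* $\eta$ is a measure on $C([0,T];\Omega)$ concentrated on $H^1$ paths. Its marginal at time $t$ is $\eta_t$. We may use competitors that leave $\Omega$, because projecting them onto $\Omega$ increases neither speeds nor distances to points of $\Omega$.

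## II. Problem Formulation

Fix $\alpha,T>0$, an initial resource $R_0\in\mathfrak D(\Omega)$, and a Borel demand $t\mapsto D_t\in\mathfrak D(\Omega)$.

**Problem 1.** Find the infimum $J_*$ of
$$J(R,V)=\int_0^T\Big(\mathcal W_2^2(R_t,D_t)+\alpha^2\!\int|V_t|^2\,dR_t\Big)dt$$
over weakly continuous curves $R$ in $\mathfrak D(\Omega)$ starting at $R_0$ and Borel fields $V$ of finite energy, subject to $\partial_tR=-\nabla\cdot(VR)$ in distributions on $\mathbb R^n\times(0,T)$.

Distributional solutions allow an atom to divide, whereas [1] keeps atoms whole. To treat both conventions, define the cost of a path measure by
$$\mathcal J(\eta)=\int_0^T\mathcal W_2^2(\eta_t,D_t)\,dt+\alpha^2\!\int\!\!\int_0^T|\dot\gamma|^2\,dt\,d\eta(\gamma).$$

**Problem 2.** Let $R_0=\rho_0+\sum_{i=1}^Nm_i\delta_{x_i}$, with $\rho_0$ diffuse (possibly zero) and $m_1\ge\dots\ge m_N>0$. Find the infimum $J_N$ of $\mathcal J\big(\eta^{\rm c}+\sum_im_i\delta_{r_i}\big)$ over paths with $r_i(0)=x_i$ and path measures with $\eta^{\rm c}_0=\rho_0$.

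Agents may pass through one another in Problem 2. This does not affect the infimum when $n\ge2$, $\rho_0=0$, the $x_i$ are distinct, and $\Omega$ has interior. Indeed, smooth the paths and replace them by $(1-\epsilon t)r_i+\epsilon tv_i$ with generic $v_i\in\Omega$. The new paths never meet, so a smooth velocity field generates them.

### Comparison with Wasserstein Barycenters

After discretizing time, each optimal $R_t$ is a barycenter of its temporal neighbors and $D_t$. The duality for barycenters and multi-marginal transport, due to Gangbo and Święch [8], Agueh and Carlier [9], and Pass [10], is therefore the model for our use of prices. The difference is that the neighbors are themselves unknown.

Our regularity argument pinches the value function between two paraboloids along an optimal path. This idea comes from Mather theory and was used for transport by Bernard and Buffoni [11]. They work with smooth Lagrangians. Ours is only measurable in time and semiconcave in space.

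## III. Solution in Arbitrary Dimension

We pass from densities to paths, decouple the paths with prices, and then show that the optimal paths fit together into a regular field.

### A. Transformation to Paths

**Lemma 3.** We have $J_*=\inf\{\mathcal J(\eta):\eta_0=R_0\}$, and a minimizing $\eta$ yields an optimal pair. Every optimal pair $(R,V)$ has $R_t=\eta_t$ for a minimizing $\eta$ concentrated on integral curves of $V$.

*Proof.* By the superposition principle [12, Thm. 8.2.1], an admissible pair has $R_t=\eta_t$ for some $\eta$ concentrated on integral curves of $V$. Then $\mathcal J(\eta)=J(R,V)$. Conversely, given $\eta$ of finite cost, let $V_t(x)$ be the conditional mean of $\dot\gamma(t)$ given $\gamma(t)=x$. The pair $(\eta_t,V_t)$ is admissible, and costs at most $\mathcal J(\eta)$ by Jensen's inequality. ∎

We next recall the classical LQ solution, as used in [1]. Put
$$p(t)=\alpha\tanh\frac{T-t}{\alpha},\qquad \phi(\tau,t)=\frac{\cosh((T-\tau)/\alpha)}{\cosh((T-t)/\alpha)},\qquad L(t)=p(t)+\alpha\coth\frac t\alpha .$$

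**Lemma 4.** Let $d\in L^2([t,T];\mathbb R^n)$. The functional $\int_t^T(|r-d|^2+\alpha^2|\dot r|^2)$, with $r(t)=x$, has a unique minimizer, called the *LQ response* to $d$. It satisfies $\alpha^2\ddot r=r-d$ and
$$\alpha^2\dot r=M-pr,\qquad M(s)=\int_s^T\phi(\tau,s)\,d(\tau)\,d\tau.\tag{1}$$
The minimum is $p(t)|x|^2-2M(t)\cdot x+c(t,d)$, with $c$ independent of $x$. If $x$ and $d$ lie in $\Omega$, then $r$ stays in $\Omega$ and $|\dot r|\le\Delta/\alpha$.

The last assertion holds because $\int_s^T\phi(\tau,s)d\tau=p(s)$. Thus $M/p\in\Omega$, and $r$ moves toward this point at rate $p/\alpha^2\le1/\alpha$. We write $\Gamma$ for the compact set of $(\Delta/\alpha)$-Lipschitz paths in $\Omega$.

### B. Decoupling by Prices

**Definition 5.** Let $\mathcal Q\subset C(\Omega)$ be the compact convex set of $2\Delta$-Lipschitz functions bounded in absolute value by $2\Delta^2$. A *price schedule* is a Borel map $t\mapsto q_t\in\mathcal Q$. For $x\in\mathbb R^n$ set
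$$q_t^c(x)=\min_{y\in\Omega}\big(|x-y|^2-q_t(y)\big).$$
Let $Y_t(x)$ be the set of minimizers, and $S_t(x)$ its lexicographically least element. Define
$$u(t,x)=\inf_{r(t)=x}\int_t^T\big(q_s^c(r)+\alpha^2|\dot r|^2\big)ds,\qquad \Psi_t(x)=\tfrac12\big(p(t)|x|^2-u(t,x)\big),$$
where $r$ ranges over $H^1$ paths in $\mathbb R^n$. A *best response* is a minimizer for $u(0,x)$ with $x\in\Omega$. The best responses form the set $\Gamma_q$.

The map $S$ is Borel in $(t,x)$. Comparing the minimizers at two points gives
$$(S_t(x)-S_t(x'))\cdot(x-x')\ge0.\tag{2}$$

**Lemma 6.** For any price schedule:

1. The functions $\Psi_t$ are convex and uniformly Lipschitz.
2. The set $\Gamma_q$ is closed in $\Gamma$ and contains a path from each $x\in\Omega$.
3. Each $\gamma\in\Gamma_q$ is the LQ response to $d_\gamma(t):=S_t(\gamma(t))$, and $Y_t(\gamma(t))$ is a singleton for a.e. $t$.

*Proof.* With $d$ ranging over measurable $\Omega$-valued signals,
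$$u(t,x)=\inf_{d}\ \inf_{r(t)=x}\int_t^T\big(|r-d|^2+\alpha^2|\dot r|^2-q_s(d)\big)ds.\tag{3}$$
By Lemma 4, $\Psi_t$ is a finite-valued supremum of affine functions with slopes in $p(t)\Omega$. This proves 1).

Minimizers exist by the direct method, since $q^c$ is bounded below and continuous in $x$. Let $\gamma$ be a best response and $d$ any measurable selection of $Y_t(\gamma(t))$. Then $(d,\gamma)$ attains (3), so $\gamma$ is the LQ response to $d$. Hence $\gamma\in\Gamma$ and $d=\gamma-\alpha^2\ddot\gamma$ a.e. Applying this to the lexicographically least and greatest selections proves 3).

Finally, $\Gamma_q$ is closed because the action is lower semicontinuous and $u(0,\cdot)$ is continuous. ∎

The dual objective is
$$\mathcal G(q)=\int u(0,x)\,dR_0(x)+\int_0^T\!\!\int q_t\,dD_t\,dt .$$
It is concave, by (3).

**Proposition 7.** We have $J_*=\max_q\mathcal G(q)$, and $J_*$ is attained. A path measure with $\eta_0=R_0$ and a schedule $q$ are both optimal if and only if
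$$\eta(\Gamma_q)=1\qquad\text{and}\qquad (S_t)_\#\eta_t=D_t\ \text{ for a.e. }t.\tag{4}$$
In that case, for a.e. $t$, the map $S_t$ induces the only optimal coupling of $\eta_t$ and $D_t$.

*Proof.* See Appendix A. ∎

Condition (4) says that every particle optimizes its own path at the posted prices, and that together they serve exactly the demand.

### C. Regularity of Best Responses

For $\gamma\in\Gamma_q$, let $M_\gamma$ be the function in (1) with $d=d_\gamma$, and put
$$B_t(z\,|\,\gamma)=\Psi_t(z)-\Psi_t(\gamma(t))-M_\gamma(t)\cdot(z-\gamma(t)).$$

**Lemma 8.** For all $z\in\mathbb R^n$ and $t\in[0,T]$, we have $B_t(z|\gamma)\ge0$. For $t>0$, also $B_t(z|\gamma)\le\frac12L(t)|z-\gamma(t)|^2$.

*Proof.* Write $x=\gamma(t)$ and $v=z-x$. The tail of $(d_\gamma,\gamma)$ attains $u(t,x)$. So the affine minorant of $\Psi_t$ associated with $d_\gamma$, which has slope $M_\gamma(t)$, touches $\Psi_t$ at $x$. This is the lower bound.

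For the upper bound, add $h(s)=v\sinh(s/\alpha)/\sinh(t/\alpha)$ to $\gamma$ on $[0,t]$ and keep $d_\gamma$. Integrating by parts with $\alpha^2\ddot\gamma=\gamma-d_\gamma$ and $\alpha^2\ddot h=h$, the cost on $[0,t]$ changes by
$$2\alpha^2\dot\gamma(t)\cdot v+\alpha\coth(t/\alpha)|v|^2 .$$
Since $\gamma$ is optimal, this is at least
$$u(t,x)-u(t,z)=2\big(M_\gamma(t)-p(t)x\big)\cdot v-p(t)|v|^2+2B_t(z|\gamma).$$
The linear terms cancel by (1). ∎

The function $\Psi_t$ may still have corners away from the best responses. We remove them with the Lasry–Lions regularization [13]. For $t>0$ set
$$g_t(w)=\sup_v\Big[\Psi_t(w+v)-\tfrac{L(t)}2|v|^2\Big],\qquad \Theta_t(x)=\inf_w\Big[g_t(w)+\tfrac{L(t)}2|x-w|^2\Big].\tag{5}$$

**Lemma 9.** The function $\Theta_t$ is convex. Its gradient is $L(t)$-Lipschitz and bounded uniformly in $t$. Moreover, $\nabla\Theta_t(\gamma(t))=M_\gamma(t)$ for all $\gamma\in\Gamma_q$.

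*Proof.* The function $g_t$ is convex and inherits the Lipschitz bound of $\Psi_t$. Its Moreau envelope $\Theta_t$ has the same two properties and an $L$-Lipschitz gradient [14, Ch. 12].

Taking $v=x-w$ in (5) shows $\Theta_t\ge\Psi_t$. Now let $x=\gamma(t)$ and $M=M_\gamma(t)$. The upper bound of Lemma 8 gives
$$g_t(x-M/L)\le\Psi_t(x)-|M|^2/(2L),$$
so $\Theta_t(x)=\Psi_t(x)$. The subgradient $M$ of $\Psi_t$ at $x$ is therefore a subgradient of $\Theta_t$. ∎

### D. Solution to the Original Problem

**Theorem 10.** Consider Problem 1 in any dimension, with any $R_0\in\mathfrak D(\Omega)$ and any Borel demand. An optimal pair exists. Let $q$ be any maximizer of $\mathcal G$, and define for $0<t\le T$
$$V^*(x,t)=-\frac{p(t)}{\alpha^2}\,x+\frac1{\alpha^2}\nabla\Theta_t(x).\tag{6}$$

**(a)** Every optimal pair $(R,V)$ satisfies $V=V^*$ almost everywhere with respect to $dR_t\,dt$.

**(b)** The field $V^*(\cdot,t)$ is a Lipschitz gradient field, and for a.e. $x$,
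$$-\frac1\alpha\tanh\Big(\frac{T-t}\alpha\Big)I\ \preceq\ \nabla V^*(x,t)\ \preceq\ \frac1\alpha\coth\Big(\frac t\alpha\Big)I .\tag{7}$$

**(c)** Let $R$ be optimal, and let $\Phi_{\tau,t}$ be the flow of $V^*$ from time $t>0$ to time $\tau\ge t$. Then $R_\tau=(\Phi_{\tau,t})_\#R_t$. For a.e. $\tau$, the optimal assignment of $R_\tau$ to $D_\tau$ is unique and is induced by $S_\tau$. For every $t>0$,
$$\nabla\Theta_t(x)=\int_t^T\phi(\tau,t)\,S_\tau\big(\Phi_{\tau,t}(x)\big)\,d\tau\qquad\text{for }R_t\text{-a.e. }x.\tag{8}$$

**(d)** If $R_0$ is diffuse, the optimal $R$ is unique. It equals $(X_t)_\#R_0$, where $t\mapsto X_t(x)$ is an integral curve of $V^*$ starting at $x$. On a set of full $R_0$-measure,
$$|X_t(x)-X_t(x')|\ge\phi(t,0)\,|x-x'|.$$

*Proof.* Existence is part of Proposition 7, and (b) follows from Lemma 9. The field $V^*$ is Borel, because $u$ is continuous in $(t,x)$ by dynamic programming. It has linear growth and is uniformly Lipschitz in $x$ for $t$ bounded away from zero, so its flow is well defined.

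By (1) and Lemma 9, every best response is an integral curve of $V^*$ on $(0,T]$. Represent an optimal pair by $\eta$ as in Lemma 3. By Proposition 7, $\eta$ is concentrated on $\Gamma_q$. This gives (a) and (c), with (8) expressing the definition of $M_\gamma$.

For (d), let $h$ be the difference of two best responses. By (7),
$$-p(t)|h|^2\le\alpha^2\,h\cdot\dot h\le\alpha\coth(t/\alpha)|h|^2 .$$
Consequently
$$\frac{|h(t)|}{\cosh((T-t)/\alpha)}\ \text{ is nondecreasing},\qquad \frac{|h(t)|}{\sinh(t/\alpha)}\ \text{ is nonincreasing}.\tag{9}$$

Suppose both paths start at a point $x$ where $\Psi_0$ is differentiable. By Lemma 8, both have $M(0)=\nabla\Psi_0(x)$. They are $C^1$ by (1), so $h(0)=\dot h(0)=0$. The second ratio in (9) then tends to zero as $t\downarrow0$, which forces $h\equiv0$.

Thus $R_0$-a.e. $x$ has a single best response $t\mapsto X_t(x)$, and this determines $\eta$. The first ratio in (9) gives the separation estimate. ∎

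For $0<t<T$, the map $\nabla\Theta_t/p(t)$ is the gradient of a convex function, hence an optimal transport map. So (6) is the static-demand controller of [2], aimed at the surrogate demand $(\nabla\Theta_t/p(t))_\#R_t$. By (8), this surrogate is the distribution of the particles' weighted averages of their future assignments.

## IV. Discrete Agents

On the line, a discrete agent tracks the mean of the demand assigned to it [1]. This rule holds in every dimension.

**Proposition 11.** Problem 2 has a minimizer. For each minimizer there is a Borel decomposition $D_t=D^{\rm c}_t+\sum_im_iD^i_t$, with $D_t^i\in\mathfrak D(\Omega)$, such that:

1. Each $r_i$ is the LQ response to $d_i(t)=\int y\,dD_t^i(y)$.
2. If $\rho_0\neq0$, then after normalization $\eta^{\rm c}$ is the motion of Theorem 10(d) for the data $(\rho_0,D^{\rm c})$.

*Proof.* See Appendix B. ∎

The difference $J_N-J_*$, taken for the same $R_0$ and $D$, is the cost of indivisibility.

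**Theorem 12.** In Problem 2, put $\lambda=\log_2(2N)$.

**(a)** If $D_t$ has density at most $\Lambda$ for a.e. $t$, then
$$J_N-J_*\ \ge\ \frac{n}{2\pi e}\,\Lambda^{-2/n}\Big(T-\alpha\tanh\frac T\alpha\Big)\sum_{i=1}^Nm_i^{1+2/n}.$$

**(b)** If $n\ge2$, then for every demand,
$$J_N-J_*\ \le\ C\Delta^2\,(T+\alpha\lambda^2)\sum_{i=1}^Nm_i\,i^{-2/n}.$$
If in addition all $m_i$ equal $m$, then
$$J_N-J_*\ \le\ C\Delta^2\,(T+\alpha\lambda^3)\,mN^{1-2/n}.$$

*Proof.* See Appendices C and D. ∎

In particular, let $n\ge2$, $m_i=1/N$, and $T\ge\alpha\lambda^3$. For every initial placement and every demand with density at most $\Lambda$,
$$C^{-1}\Lambda^{-2/n}\,TN^{-2/n}\ \le\ J_N-J_*\ \le\ C\Delta^2\,TN^{-2/n}.$$
The upper bound is linear in $T$, although (7) permits nearby particles to separate exponentially. The proof avoids this growth by reassigning the agents to best responses at intervals of length $\alpha$.

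## V. Special Cases and Sharpness

### A. One Dimension

Let $n=1$, and let $Q_R,Q_D$ denote quantile functions. By (9), distinct best responses never meet at a positive time, so they are totally ordered. For an optimal $\eta$, label them by $z\in(0,1)$ so that $\gamma_z(T)=Q_R(z,T)$.

Both $\gamma_z(t)$ and, by (2), $S_t(\gamma_z(t))$ are nondecreasing in $z$. Their laws are $R_t$ and, for a.e. $t$, $D_t$. They therefore coincide a.e. with $Q_R(z,t)$ and $Q_D(z,t)$. Thus $Q_R(z,\cdot)$ is the LQ response to $Q_D(z,\cdot)$.

In [1], atoms are handled by replacing $Q_D$ with its average $\bar Q_D$ over the level sets of $Q_R(\cdot,0)$. For this averaged demand no atom divides, and (8) becomes
$$\nabla\Theta_t(x)=\int_t^T\phi(\tau,t)\,\bar Q_D\big(F_R(x,t),\tau\big)\,d\tau ,$$
where $F_R$ is the distribution function of $R$. Hence (6) recovers the control of [1, Thm. 14].

Both bounds in (7) are attained at any given $t\in(0,T)$. For the lower bound, take $D\equiv\delta_0$, which gives $V=-px/\alpha^2$. For the upper bound, take $R_0=\delta_0$, with $D_s=\delta_0$ for $s<t$ and $D_s=\frac12(\delta_{-1}+\delta_1)$ afterwards. On $[0,t]$ the two optimal paths are $\pm c\sinh(s/\alpha)$ with $c>0$.

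### B. Static Demand

Let $D$ be constant. The function $e(t)=\mathcal W_2(R_t,D)$ satisfies $|\dot e|\le\|V_t\|_{L^2(R_t)}$, so Lemma 4 gives $J\ge p(0)\mathcal W_2^2(R_0,D)$. As in [2], equality is reached by the paths $\phi(t,0)x+(1-\phi(t,0))y$, with $(x,y)$ drawn from any optimal coupling.

It follows, in the spirit of [15], that diffuseness is necessary for Theorem 10(d) to hold for all demands when $\Omega$ has interior. Suppose $R_0$ charges the nondifferentiability set of a convex function $f$. Scale $f$ and add a linear function so that $\partial f(\Omega)\subset\Omega$. Send half the mass at each $x$ to each of the lexicographically extreme points of $\partial f(x)$. This coupling is cyclically monotone, hence optimal. With its second marginal as the demand, it gives an optimal motion that splits mass.

### C. Memoryless Transformations in the Plane

A *quantile rule* assigns to each $\mu\in\mathfrak D(\Omega)$ a map $Q_\mu:[0,1]\to\Omega$ that pushes Lebesgue measure to $\mu$. Optimal maps from a fixed reference density give one example, after parametrizing that density by $[0,1]$. The associated *decoupled motion* starts particle $z$ at $Q_{R_0}(z)$ and uses the LQ response to $Q_{D_t}(z)$.

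**Proposition 13.** Let $\Omega$ be the unit disk, $T=1$, and $R_0$ arbitrary. For every quantile rule and every $A>0$, there are $\alpha$ and $D$ for which the decoupled motion costs more than $AJ_*$.

*Proof.* Fix $k\ge3$. For $0\le j\le k$, let $e_j$ be the unit vector at angle $j\pi/k$, and let $\mu_j=\frac12(\delta_{e_j}+\delta_{-e_j})$. Write $Q_{\mu_j}=\sigma_je_j$ with $\sigma_j=\pm1$ a.e. Since $\mu_k=\mu_0$ and $e_k=-e_0$, we have $\sigma_k=-\sigma_0$. So for some $j$, the set $E=\{\sigma_j\ne\sigma_{j+1}\}$ has measure at least $1/k$.

Let $D$ alternate between $\mu_j$ and $\mu_{j+1}$ on intervals of length $\epsilon$. By (1), as $\epsilon\to0$ the decoupled paths converge uniformly to
$$\phi(t,0)Q_{R_0}+(1-\phi(t,0))\bar d,\qquad \bar d=\tfrac12(Q_{\mu_j}+Q_{\mu_{j+1}}).$$
On $E$ we have $|\bar d|=\sin(\pi/2k)\le\frac12$, while the demand lies on the unit circle. Letting $\epsilon\to0$ and then $\alpha\to0$, the assignment cost has lower limit at least $1/(4k)$.

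On the other hand, the motion that is optimal for the static demand $\mu_j$ shows that $J_*\le8\alpha+2\pi^2/k^2$. Take $k>8\pi^2A$. ∎

## VI. Conclusion

The feedback and feedforward structure found on the line in [1] holds in all dimensions. Quantile functions are replaced by price-induced assignments, and monotonicity of the feedforward term is replaced by convexity of its potential. Three questions remain open here.

1. We do not know whether the logarithmic start-up terms in Theorem 12(b) are needed.
2. The two bounds of Theorem 12 need not match when the masses are very unequal.
3. The control requires the whole demand in advance, and we give no guarantee for causal approximations of the prices.

## Appendix

### A. Proof of Proposition 7

For path measures with $\eta_0=R_0$, put
$$\mathcal L(\eta,q)=\int\!\!\int_0^T\big(q_t^c(\gamma)+\alpha^2|\dot\gamma|^2\big)dt\,d\eta+\int_0^T\!\!\int q_t\,dD_t\,dt .$$
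Kantorovich duality [16, Thm. 5.10] gives
$$\mathcal W_2^2(\mu,\nu)=\max_{q\in\mathcal Q}\Big(\int q^c\,d\mu+\int q\,d\nu\Big)$$
on $\mathfrak D(\Omega)$, since a $c$-concave potential lies in $\mathcal Q$ after subtracting a constant. Near-maximizers can be chosen measurably in $t$ from a countable dense subset of $\mathcal Q$. Hence $\sup_q\mathcal L(\eta,q)=\mathcal J(\eta)$, and
$$\mathcal J(\eta)\ge\mathcal L(\eta,q)\ge\mathcal G(q).\tag{10}$$
The second inequality is an equality exactly when $\eta(\Gamma_q)=1$.

*Equality of values.* Let $\mathcal E$ be the compact convex set of measures on $\Gamma$ with initial law $R_0$. By Lemma 6, best responses form a compact set with nonempty sections over $\Omega$, so they admit a Borel selection. Thus $\min_{\mathcal E}\mathcal L(\cdot,q)=\mathcal G(q)$.

The function $\mathcal L$ is affine and lower semicontinuous in $\eta\in\mathcal E$, and concave in $q$. Fan's minimax theorem [17] then gives $\min_{\mathcal E}\mathcal J=\sup\mathcal G$. By (10) and Lemma 3, this value is $J_*$, and it is attained.

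*Existence of prices.* Fix a probability measure $\nu$ with support $\Omega$. A maximizing sequence is bounded in $L^2(dt\otimes\nu)$. By weak compactness and Mazur's lemma, convex combinations of its tails converge strongly. They are still maximizing, by concavity.

Along a subsequence, they converge in $L^2(\nu)$ for a.e. $t$. For such $t$ the convergence is uniform on $\Omega$, because $\mathcal Q$ is compact and $\nu$ has full support. Since $|\mathcal G(q)-\mathcal G(q')|\le2\int\|q_t-q_t'\|_\infty dt$, the limit is a maximizer.

*Optimality conditions.* If $\eta$ and $q$ are optimal, equality holds throughout (10). Thus $\eta(\Gamma_q)=1$, and for a.e. $t$ the potential $q_t$ is optimal for $(\eta_t,D_t)$. Every optimal coupling is then concentrated on $\{y\in Y_t(x)\}$. By Lemma 6 and Fubini's theorem, for a.e. $t$ we have $Y_t(x)=\{S_t(x)\}$ for $\eta_t$-a.e. $x$. This proves (4) and the uniqueness of the coupling.

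Conversely, if (4) holds, assigning by $S_t$ gives $\mathcal J(\eta)\le\mathcal L(\eta,q)=\mathcal G(q)$. So both are optimal. ∎

### B. Proof of Proposition 11

A minimizing sequence has bounded energy. Hence its paths $r_i$ are bounded in $H^1$, and its measures $\eta^{\rm c}$ are tight. Lower semicontinuity gives a minimizer.

For any minimizer $\eta$, choose optimal couplings of $\eta_t$ and $D_t$ measurably in $t$ [16, Cor. 5.22]. Let $D_t^i$ be the conditional law of $y$ given $x=r_i(t)$, and let $D^{\rm c}_t$ be the remaining demand. Showing the demand as a second argument of $\mathcal J$, we get
$$J_N\ \ge\ \mathcal J(\eta^{\rm c};D^{\rm c})+\sum_im_i\,\mathcal J(\delta_{r_i};D^i).\tag{11}$$
Couplings can be added, so for any choice of the pieces the sum on the right bounds their total cost from above. Thus (11) is an equality, and each piece is optimal for its own share of the demand.

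Theorem 10 now gives 2). Part 1) follows because $\int|r-y|^2dD_t^i-|r-d_i(t)|^2$ does not depend on $r$. ∎

### C. Proof of Theorem 12(a)

We lower each agent's term in (11) by dividing that agent. Fix $i$. The density of $D^i_t$ is at most $\Lambda/m_i$.

Let $Z$ be a standard Gaussian vector, with density $\omega$. Let $\nabla f_t$, with $f_t$ convex, be the Brenier map from the law of $Z$ to $D_t^i$. Put $A_t=\mathbb E[\nabla f_t(Z)Z^\top]$. This matrix is bounded, and is Borel in $t$ by stability of optimal maps [16, Cor. 5.23].

We estimate $A_t$ as in transport proofs of Gaussian inequalities [18]. Integration by parts identifies $A_t$ with the integral of $\omega$ against the distributional Hessian of $f_t$. So $A_t$ is symmetric and $A_t\succeq\mathbb E\,\nabla^2f_t(Z)$, where $\nabla^2$ is the pointwise Hessian.

The Monge–Ampère equation holds a.e. [19, Thm. 4.4], and gives $\det\nabla^2f_t\ge(m_i/\Lambda)\,\omega$. By concavity of $\log\det$,
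$$\log\det A_t\ \ge\ \log(m_i/\Lambda)+\mathbb E\log\omega(Z)=\log(m_i/\Lambda)-\tfrac n2\log(2\pi e).$$
The arithmetic-geometric mean inequality now yields
$$\operatorname{tr}(A_sA_t)\ \ge\ n(\det A_s\det A_t)^{1/n}\ \ge\ \frac n{2\pi e}\Big(\frac{m_i}\Lambda\Big)^{2/n}.\tag{12}$$

Let the matrix $H$ solve $H-\alpha^2\ddot H=A$ with $H(0)=\dot H(T)=0$. Then $H(t)=\int_0^TG(t,s)A_s\,ds$, where
$$G(t,s)=\frac{\sinh(\min(s,t)/\alpha)\,\cosh((T-\max(s,t))/\alpha)}{\alpha\cosh(T/\alpha)}\ge0,\qquad \iint G=T-p(0).$$
Replace $\delta_{r_i}$ by the law of $r_i+HZ$, and assign this random path to $\nabla f_t(Z)$. Since $\mathbb EZ=0$, the cost per unit mass changes by at most
$$\int_0^T\big(\|H\|_F^2+\alpha^2\|\dot H\|_F^2-2\operatorname{tr}(HA)\big)dt=-\iint G(t,s)\operatorname{tr}(A_sA_t)\,ds\,dt .$$
Apply (12), multiply by $m_i$, and sum over $i$. The modified path measure starts at $R_0$, so its cost is at least $J_*$. ∎

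### D. Proof of Theorem 12(b)

By translation and scaling, assume $0\in\Omega$ and $\alpha=\Delta=1$. Fix optimal $\eta$ and $q$ for Problem 1. Let $\eta^{\rm a}$ be the part of $\eta$ that starts in $\{x_1,\dots,x_N\}$. We keep the rest of $\eta$ and replace $\eta^{\rm a}$ by $N$ paths.

A *matching* is a decomposition $\eta^{\rm a}=\sum_im_i\eta_i$ into probability measures. The first lemma shows that changing the matching over time incurs no first-order cost.

**Lemma 14.** Let $r_i$ be $H^1$ paths from $x_i$, let $0=t_0<\dots<t_\ell=T$, and choose a matching $(\eta_i^k)_i$ for each $k<\ell$. Write $\mathbb E_k$ for $\sum_im_i\int\cdot\;d\eta_i^k(\gamma)$, and put $h=r_i-\gamma$. Then
$$J_N-J_*\le\sum_{k<\ell}\mathbb E_k\Big[2B_{t_k}\big(r_i(t_k)\,|\,\gamma\big)+\int_{t_k}^{t_{k+1}}|\dot h+ph|^2dt\Big].\tag{13}$$

*Proof.* By Proposition 7, $J_*=\iint(|\gamma-d_\gamma|^2+|\dot\gamma|^2)\,dt\,d\eta$. On the window $[a,b]=[t_k,t_{k+1}]$, let agent $i$ serve the law of $d_\gamma(t)$ under $\eta_i^k$. The remaining mass keeps its assignments, so the demand is met.

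Using $\ddot\gamma=\gamma-d_\gamma$ and $\dot p=p^2-1$, the extra cost of using $r_i$ in place of $\gamma$ is
$$\big[2\dot\gamma\cdot h\big]_a^b+\int_a^b(|h|^2+|\dot h|^2)=\big[2\dot\gamma\cdot h-p|h|^2\big]_a^b+\int_a^b|\dot h+ph|^2 .$$
By (1) and the definition of $B$,
$$2\dot\gamma\cdot h-p|h|^2=u(t,\gamma(t))-u(t,r_i(t))-2B_t(r_i(t)|\gamma).$$
The quantity $\mathbb E_k[u(t,\gamma(t))-u(t,r_i(t))]$ does not depend on $k$, and it vanishes at $t=0$ and $t=T$. These terms therefore cancel in the sum over windows. Dropping the nonpositive terms $-2B_b$ gives (13). ∎

The second lemma selects one path for each agent. Its proof uses iterated rounding in the manner of Beck and Fiala [20], and ordering along a space-filling curve as in routing heuristics [21]. Put $\kappa=\sum_im_ii^{-2/n}$.

**Lemma 15.** Let $n\ge2$, and let $(\eta_i)$ be a matching with $\eta_i$ concentrated on a Borel set $\Gamma_i$. Let $c_i$ be bounded Borel functions, and let $P_1,\dots,P_K$ be Borel maps from paths to $[-2,2]^n$. There are $\gamma_i\in\Gamma_i$ with
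$$\sum_im_ic_i(\gamma_i)\le\sum_im_i\int c_i\,d\eta_i$$
and, for every $k$,
$$\mathcal W_2^2\Big(\sum_im_i\delta_{P_k(\gamma_i)},\ (P_k)_\#\eta^{\rm a}\Big)\le CK^{2/n}\kappa .\tag{14}$$
If $K=1$ and all $m_i=m$, the right side of (14) may be replaced by $CmN^{1-2/n}$.

*Proof.* Partition the cube into $2^{nl}$ dyadic cells at level $l$, and fix a large level $l_0$. Classify paths by the level-$l_0$ cells containing $P_1(\gamma),\dots,P_K(\gamma)$. Within each class of positive $\eta_i$-measure, move the mass of $\eta_i$ to one path of $\Gamma_i$ whose cost $c_i$ is at most the class average. The $\eta_i$ are now finitely supported, and all cell masses up to level $l_0$ are unchanged.

For $l=l_0,\dots,1$ in turn, consider the families of probability vectors on the current supports that preserve the total mass of every level-$l$ cell under every $P_k$. They form a nonempty polytope with $N+K2^{nl}$ equality constraints. Move to a vertex of least cost. It has at most $N+K2^{nl}$ positive entries, so at most $K2^{nl}$ agents remain divided. Undivided agents never change again. At the end, give each remaining agent the cheapest path in its support. The cost has never increased.

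The level-$l$ masses are exact after step $l$. Later changes involve total mass at most $s_l=\sum_{i\le K2^{nl}}m_i$. Now couple the two measures in (14) within cells, proceeding from fine to coarse as in [22]. The mass left unmatched at level $l$ is at most $s_l$, so
$$\mathcal W_2^2\le C4^{-l_0}+C\sum_{l\ge1}4^{-l}s_l\le C4^{-l_0}+C\sum_im_i(K/i)^{2/n}.$$
Taking $l_0$ large proves (14).

For equal masses and $K=1$, let $\mathsf H:[0,1]\to[-2,2]^n$ be a Hilbert curve, which is onto and $1/n$-Hölder. Put $\sigma(\gamma)=\min\mathsf H^{-1}(P_1(\gamma))$. Cut the law of $\sigma$ under $\eta^{\rm a}$ at its quantiles. This gives intervals $I_1,\dots,I_N\subset[0,1]$ with disjoint interiors, and functions $\theta_j\ge0$ such that
$$\sum_j\theta_j=1,\qquad\int\theta_j\,d\eta^{\rm a}=m,\qquad\sigma\in I_j\text{ wherever }\theta_j>0 .$$

The matrix $a_{ij}=\int\theta_j\,d\eta_i$ is doubly stochastic. For $a_{ij}>0$, let $\bar c_{ij}=a_{ij}^{-1}\int c_i\theta_j\,d\eta_i$. By Birkhoff's theorem, some permutation $\pi$ has all $a_{i\pi(i)}>0$ and $\sum_i\bar c_{i\pi(i)}\le\sum_i\int c_i\,d\eta_i$.

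Choose $\gamma_i\in\Gamma_i$ with $\theta_{\pi(i)}(\gamma_i)>0$ and $c_i(\gamma_i)\le\bar c_{i\pi(i)}$. Coupling $\gamma_i$ with $\theta_{\pi(i)}\eta^{\rm a}$ bounds the left side of (14) by $Cm\sum_j|I_j|^{2/n}$. By concavity, this is at most $CmN^{1-2/n}$. ∎

We now construct the paths $r_i$ and estimate (13).

*Start-up.* Let $K=1+\lceil\log_2N\rceil$, and let $t_k=2^{k-K}\min(T,1)$ for $1\le k\le K$. Apply Lemma 15 with $c_i=0$ and
$$P_k(\gamma)=\gamma(t_k)+M_\gamma(t_k),$$
taking $\Gamma_i$ to be the best responses from $x_i$ and $\eta_i$ the conditional law of $\eta$ given $\gamma(0)=x_i$. On $[0,t_K]$, let $r_i$ be the selected best response $\gamma_i$.

For any $\gamma\in\Gamma_q$, put $v=M_{\gamma_i}-M_\gamma=\dot h+ph$ and $w=v\cdot h$. Then
$$w=B_t(\gamma_i(t)|\gamma)+B_t(\gamma(t)|\gamma_i),$$
so $0\le B_t(r_i(t)|\gamma)\le w$. By Lemma 9 and cocoercivity of the gradient of a smooth convex function [14, Ch. 18], $|v|^2\le Lw$. Since $\dot M_\gamma=pM_\gamma-d_\gamma$, inequality (2) gives
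$$\dot w=|v|^2-(d_{\gamma_i}-d_\gamma)\cdot h\le Lw.\tag{15}$$

On $[0,t_1]$, use the matching $(\eta_i)$. Here $B_0=0$ and $|v|\le1$, so this window contributes at most $t_1\sum_im_i\le m_1\le\kappa$.

On $[t_k,t_{k+1}]$ with $1\le k<K$, use the matching induced by an optimal coupling in (14) for $P_k$. Since $L\le2+1/t$, the integral of $L$ over this window is at most $1+\ln2$. By (15) and Grönwall's inequality, the bracket in (13) is at most
$$Cw(t_k)\le C|h(t_k)+v(t_k)|^2=C|P_k(\gamma_i)-P_k(\gamma)|^2 .$$
Each such window contributes at most $CK^{2/n}\kappa\le CK\kappa$. The start-up total is therefore at most $CK^2\kappa$.

*Later windows.* Suppose $T>1$. For integers $1\le j<T$, put
$$e_j=\mathcal W_2^2\Big(\sum_im_i\delta_{r_i(j)},\ \eta^{\rm a}_j\Big).$$
Since $w\ge0$, we have $|h|\le|h+v|$ at time $t_K=1$. So (14) gives $e_1\le CK\kappa$.

Suppose the $r_i$ are defined up to time $j$, and let $j'=\min(j+1,T)$. On $[j,j']$, use the matching induced by a coupling that attains $e_j$. Apply Lemma 15 to it, with $\Gamma_i=\Gamma_q$, the costs $c_i(\gamma)=|r_i(j)-\gamma(j)|^2$, and the single map $\gamma\mapsto\gamma(j')$. With the newly selected $\gamma_i$, set
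$$r_i(t)=\gamma_i(t)+(j+1-t)\big(r_i(j)-\gamma_i(j)\big),\qquad j\le t\le j'.$$
If another window follows, then $e_{j+1}\le C\kappa$. For equal masses we can instead ensure $e_{j+1}\le CmN^{1-2/n}$.

For $t\ge1$, we have $L\le3$, and $V^*$ is $2$-Lipschitz. Both $\gamma_i$ and $\gamma$ are integral curves of $V^*$. Hence, throughout the window,
$$|h|+|\dot h|\le C\big(|r_i(j)-\gamma_i(j)|+|r_i(j)-\gamma(j)|\big).$$
By Lemma 8 and the cost inequality of Lemma 15, this window contributes at most $Ce_j$.

Summing over all windows gives $J_N-J_*\le C(K^2+T)\kappa$. For equal masses it gives
$$J_N-J_*\le C\big(K^2\kappa+TmN^{1-2/n}\big),\qquad \kappa\le mN^{1-2/n}\sum_{i\le N}i^{-1}\le CKmN^{1-2/n}.$$
Since $K\le2\lambda$, undoing the scaling proves both bounds. ∎
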